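# Weighing the Coin by Saliency: Duality of Adaptive Dropout and Regularization for General Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression, learning dropout rates along with the weights is equivalent to adding a subquadratic penalty to the loss. We extend this duality to general losses, including those of deep ReLU networks, without changing the masks or assuming that the noise is small. The same penalty appears, but it acts on the *saliencies* of the weights, which measure the marginal cost of adding noise to them. We prove an exact formula for the resulting objective, and we show that it holds for all losses if and only if the penalty on the dropout rates satisfies a convexity condition. We also obtain sharp universal bounds for convex losses, explicit dimension-free bounds for generalized linear models, and a description of the solutions that adaptive dropout selects in deep networks.

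## 1 Introduction

Sparse models are commonly obtained in one of two ways. The older one is regularized empirical risk minimization (ERM),

$$\underset{w}{\text{minimize}}\quad \mathcal L(w)+\lambda\Omega(w), \tag{1}$$

where the shape of the penalty $\Omega$ tells us which solutions to expect. The other, popular for deep networks, is *adaptive dropout*: the weights are multiplied by random masks whose distribution is itself learned [13, 15].

LeJeune, Javadi, and Baraniuk [12, Theorem 1] proved that the two approaches coincide for linear regression with standardized features. Minimizing over the dropout rates produces (1), with $\Omega$ concave in the squared weights. Their proof needs the expected loss to be affine in the mask variances. They point out that this fails for other models, and they study deep networks experimentally.

For other losses, the closest results concern fixed dropout rates. Wager et al. [20] and Wei et al. [21] give quadratic approximations of the dropout penalty, which can mislead when the noise is large [8, 18]. Shalova et al. [19] rigorously derive an effective regularizer as the noise variance tends to zero. Adaptive dropout lies outside that regime, because it prunes a weight by sending its mask variance to infinity. Learned binary gates are also known to reproduce the particular penalty $\ell_0$ [3, 22]. We know of no extension of the general duality beyond quadratic losses.

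We prove such an extension. Let $\Phi_\lambda(w)$ be the adaptive dropout objective after the rates have been minimized out. Our main result is the identity

$$\Phi_\lambda(w)=\mathcal L^\flat(w)+\int_0^\lambda\Omega\big(\sqrt{S^\mu}\big)\,d\mu. \tag{2}$$

Here $\Omega$ is the same penalty as in linear regression, and $S^\mu$ is the saliency vector under the optimal masks at regularization level $\mu$. The term $\mathcal L^\flat(w)$ is the smallest expected loss that masking $w$ can achieve, which is $\mathcal L(w)$ for convex losses. In standardized linear regression $S_j^\mu=w_j^2$, and (2) becomes the objective in (1).

We determine exactly which penalties on the rates satisfy (2) for all losses. We also determine exactly when saliencies can be replaced by squared weights. We then specialize to convex losses, generalized linear models, and deep networks. In particular, the effective penalty that [12] computes for variational dropout in linear regression also governs that method on ReLU networks, once it is applied to the saliencies.

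## 2 Background

**Notation.** We write $\mathbb R_+=[0,\infty)$ and $e_j$ for the coordinate vectors. Powers, quotients, inequalities, and the product $\odot$ act entrywise on vectors. We write $\mathcal L\in C^k_{\exp}$ if $\mathcal L$ is $C^k$ and its derivatives of orders $0,\dots,k$ are $O(e^{C\|v\|})$ for some $C$. The vector $\xi$ is standard Gaussian.

### 2.1 Dropout and Saliency

A mask family assigns to each $r\in\mathbb R_+^d$ a random vector $s$ with independent entries, $\mathbb E s_j=1$, and $\operatorname{Var}s_j=r_j$. *Gaussian* masks are $s=1+\sqrt r\odot\xi$. For *binary* masks, $s_j=1/\alpha_j$ with probability $\alpha_j=1/(1+r_j)$, and $s_j=0$ otherwise.

Masks do not affect zero weights, so we delete those coordinates. Except in Sections 4.3 and 4.4, all entries of $w$ are nonzero. Define

$$F(r)=\mathbb E\,\mathcal L(s\odot w),\qquad \mathcal L^\flat(w)=\inf_{r\ge0}F(r).$$

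We have $\mathcal L^\flat(w)=\mathcal L(w)$ if $\mathcal L$ is convex, by Jensen's inequality, or if $w$ minimizes $\mathcal L$. In general, noise can lower the loss [9].

The *saliency vector* at $r$ is $S=2\nabla F(r)$. For Gaussian masks and $\mathcal L\in C^2_{\exp}$, Gaussian integration by parts shows that $F$ is $C^1$ on $\mathbb R_+^d$, with

$$S_j=w_j^2\,\mathbb E\,\partial_j^2\mathcal L(s\odot w). \tag{3}$$

Up to a factor of two, this is a smoothed version of the Optimal Brain Damage score [11]. For binary masks and $\mathcal L\in C^1$, writing $v=s\odot w$,

$$S_j=2\alpha_j^2\,\mathbb E\big[\mathcal L(v-v_je_j)-\mathcal L(v)+v_j\partial_j\mathcal L(v)\ \big|\ s_j\ne0\big].$$

Both expressions equal $w_j^2$ in standardized linear regression.

If $F$ is only Lipschitz near $r$, we use Clarke's generalized gradient [4]. Let $\mathcal S(r)$ be the convex hull of all limits of $2\nabla F(r^k)$, where $r^k\to r$ through points of differentiability in the open orthant. This set is nonempty, compact, and convex, and we call its elements saliency vectors. For $r'\ge0$,

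$$\limsup_{\theta\downarrow0}\frac{F(r+\theta(r'-r))-F(r)}{\theta}\le\max_{S\in\mathcal S(r)}\tfrac12S^\top(r'-r). \tag{4}$$

To obtain (4), including at boundary points, integrate $\nabla F$ along nearby parallel segments in the open orthant. On almost all of these, $F$ is differentiable almost everywhere.

### 2.2 Dual Pairs in the $\eta$-trick

A *rate penalty* is a lower semicontinuous, coordinatewise nondecreasing function $f:(0,\infty]^d\to[0,\infty]$ with $\inf f=0$. It is convenient to put

$$x=1/\eta,\qquad \psi(x)=\tfrac12f(1/x).$$

Then $\psi$ is nonincreasing, and convexity of $f$ in $-1/\eta$ means convexity of $\psi$. The $\eta$-trick [2, 12] associates with $f$ the penalty

$$\Omega(a)=g(a^2),\qquad g(S)=\inf_{x\ge0}\Big\{\tfrac12S^\top x+\psi(x)\Big\},\quad S\ge0. \tag{5}$$

The function $g$ is finite, nonnegative, concave, and upper semicontinuous, with $g(0)=0$. It is continuous, because a finite concave function on a polyhedron is lower semicontinuous [17, Theorem 10.2]. We call $\Omega$ *subquadratic* if $\Omega(a)=g(a^2)$ for some $g$ with these properties.

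Conversely, given such a $g$, set

$$\widetilde\psi(x)=\sup_{S\ge0}\Big\{g(S)-\tfrac12S^\top x\Big\}. \tag{6}$$

By the Fenchel–Moreau theorem, (5) and (6) are inverse bijections between subquadratic penalties and rate penalties that are convex in $-1/\eta$. We call such a pair *dual*. For a general $\psi$, applying (5) and then (6) gives its closed convex envelope $\widetilde\psi\le\psi$. For dual pairs, (6) also defines $f$ at $\eta_j=0$, with the convention $0\cdot\infty=0$.

## 3 Adaptive Dropout as Regularization of Saliencies

Following [12], adaptive dropout uses the mask variances $r=\lambda/\eta$ and minimizes

$$\mathcal J_\lambda(w,\eta)=F(\lambda/\eta)+\frac\lambda2f(\eta).$$

We write $\Phi_\lambda(w)=\inf_\eta\mathcal J_\lambda(w,\eta)$.

Let $\mathcal D=(0,\infty)^d$ if $f(\eta)=\infty$ whenever some $\eta_j=\infty$, and let $\mathcal D=\mathbb R_+^d$ otherwise. For a dual pair, the first case holds when $\Omega$ is unbounded along every axis. A loss, a mask family, and a weight vector form an *admissible* triple if:

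- $F$ is continuous on $\mathbb R_+^d$ and locally Lipschitz on $\mathcal D$;
- $F(r)\to\infty$ as $\|r\|\to\infty$.

For binary masks, the first condition holds for every locally Lipschitz loss. For Gaussian masks, it holds for $\mathcal L\in C^2_{\exp}$. It also holds for $\mathcal L\in C^0_{\exp}$ when $\mathcal D$ is open, because Gaussian convolution is smoothing. This last case covers variational dropout on ReLU networks (Appendix A).

The second condition holds for any loss that is bounded below, once weight decay $\varepsilon\|v\|^2$ is added. Since infima commute, $\Phi_\lambda$ and $\mathcal L^\flat$ converge to their values without weight decay as $\varepsilon\downarrow0$.

**Theorem 1.** *For a rate penalty $f$, the following are equivalent.*

*(i) $f$ is convex in $-1/\eta$.*

*(ii) There is a continuous $\Omega:\mathbb R_+^d\to\mathbb R$ with the following property. For every admissible triple, one can choose for each $\mu>0$ a minimizer $\eta^\mu$ of $\mathcal J_\mu(w,\cdot)$ and a nonnegative $S^\mu\in\mathcal S(\mu/\eta^\mu)$ such that*

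$$\min_\eta\mathcal J_\lambda(w,\eta)=\mathcal L^\flat(w)+\int_0^\lambda\Omega\big(\sqrt{S^\mu}\big)\,d\mu\qquad\text{for all }\lambda>0.$$

*When these hold, $\Omega$ is unique and is the subquadratic dual of $f$. Every subquadratic penalty arises from exactly one such $f$. The minimizers $\eta^\mu$ may be chosen arbitrarily, and the saliencies may then be chosen so that, in addition,*

$$\eta^\mu\in\operatorname*{argmin}_\eta\Big\{\sum_j\frac{S_j^\mu}{\eta_j}+f(\eta)\Big\}. \tag{7}$$

The derivation of the identity is an envelope argument [14]. It parallels the proof that the Hopf–Lax formula solves a Hamilton–Jacobi equation [6, §3.3], a connection that Darbon [5] used in imaging. Here time is $\lambda$, the state is the vector of mask variances, and the Hamiltonian is determined by $\Omega$.

*Proof.* Fix an admissible triple and write

$$\varphi(\mu)=\Phi_\mu(w)=\inf_{x\ge0}\{F(\mu x)+\mu\psi(x)\}.$$

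*Step 1: regularity, for any rate penalty.* The function being minimized is lower semicontinuous and coercive, so minimizers exist. Fix $x^0$ with $\psi(x^0)<\infty$. Testing at $x^0$ bounds $\varphi$ above on each interval $[\mu_0,\mu_1]\subset(0,\infty)$. Hence all minimizers for such $\mu$ lie in one compact set

$$C=\{x\ge0:\|x\|\le c,\ \psi(x)\le c\}\subset\mathcal D.$$

The function $F$ is Lipschitz on the compact set $[\mu_0,\mu_1]\,C\subset\mathcal D$. Using a minimizer for $\mu$ as a competitor for $\mu'$ gives $\varphi(\mu')\le\varphi(\mu)+c'|\mu'-\mu|$. Thus $\varphi$ is locally Lipschitz.

Clearly $\varphi\ge\mathcal L^\flat(w)$. If $r$ has positive entries, then $r/\mu\ge x^0$ for small $\mu$, and so $\varphi(\mu)\le F(r)+\mu\psi(x^0)$. Continuity of $F$ now gives

$$\varphi(0+)=\mathcal L^\flat(w). \tag{8}$$

*Step 2: (i) implies (ii).* The perspective $P(\mu,r)=\mu\psi(r/\mu)$ is jointly convex and positively homogeneous. Let $\varphi$ be differentiable at $\mu$, let $\eta^\mu$ be any minimizer, and put $r=\mu/\eta^\mu$. Take any $(\mu',r')$ with $\mu'>0$ and $P(\mu',r')<\infty$. For $0\le\theta\le1$,

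$$\varphi(\mu+\theta(\mu'-\mu))\le F(r+\theta(r'-r))+(1-\theta)P(\mu,r)+\theta P(\mu',r'),$$

with equality at $\theta=0$. By (4),

$$\max_{S\in\mathcal S(r)}\Big\{\tfrac12S^\top(r'-r)+P(\mu',r')-P(\mu,r)-\varphi'(\mu)(\mu'-\mu)\Big\}\ge0.$$

The expression in braces is affine in $S$, which ranges over a compact convex set, and it is convex in $(\mu',r')$. The minimax theorem [7] therefore gives a single $S^\mu\in\mathcal S(r)$ that makes it nonnegative for every $(\mu',r')$. In other words,

$$(\mu',r')\longmapsto\tfrac12(S^\mu)^\top r'+P(\mu',r')-\varphi'(\mu)\mu'$$

is minimized at $(\mu,r)$. This function is positively homogeneous, so its minimum is zero. Dividing by $\mu'$ gives

$$\varphi'(\mu)=\min_{x\ge0}\Big\{\tfrac12(S^\mu)^\top x+\psi(x)\Big\},$$

with the minimum attained at $x=1/\eta^\mu$. Because $\psi$ is nonincreasing and the minimum is finite, $S^\mu\ge0$. This proves (7) and $\varphi'(\mu)=g(S^\mu)$.

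At the remaining values of $\mu$, the same argument with $\mu'=\mu$ still gives a nonnegative $S^\mu$ satisfying (7). These values form a null set, so integrating $\varphi'$ and using (8) proves (ii).

*Step 3: uniqueness.* Assume (ii), and take $\mathcal L(v)=\frac12\|v\|^2$ with Gaussian masks. Then

$$F(r)=\mathcal L(w)+\tfrac12\sum_jw_j^2r_j.$$

Thus $S^\mu=w^2$ and $\Phi_\lambda(w)=\mathcal L(w)+\lambda g(w^2)$. It follows that $\Omega(w)=g(w^2)$ on the open orthant, and by continuity on $\mathbb R_+^d$.

*Step 4: (ii) implies (i).* Suppose that $F$ is smooth, convex, and coercive, and write $x^\mu=1/\eta^\mu$. The function $\mu'\mapsto F(\mu'x^\mu)+\mu'\psi(x^\mu)$ touches $\varphi$ from above at $\mu$. Combining this with (ii) and Step 3, for almost every $\mu$ we have

$$\tfrac12(S^\mu)^\top x^\mu+\psi(x^\mu)=\varphi'(\mu)=g(S^\mu).$$

For such $\mu$ and every $x\ge0$, convexity of $F$ and (6) give

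$$F(\mu x)+\mu\widetilde\psi(x)\ge F(\mu x^\mu)-\tfrac\mu2(S^\mu)^\top x^\mu+\mu g(S^\mu)=\varphi(\mu).$$

Since $\widetilde\psi\le\psi$, replacing $\psi$ by $\widetilde\psi$ leaves $\varphi$ unchanged almost everywhere, and hence everywhere by Step 1. At $\mu=1$,

$$\min(F+\psi)=\min(F+\widetilde\psi). \tag{9}$$

Now fix $\rho\in\mathbb R_+^d$. Take Gaussian masks, $w=(1,\dots,1)$, and

$$\mathcal L_k(v)=\frac1k\sum_je^{k(v_j-1)-k^2\rho_j/2},\qquad\text{so that}\qquad F_k(r)=\frac1k\sum_je^{k^2(r_j-\rho_j)/2}.$$

Each $F_k$ is smooth, convex, and coercive. We have $F_k(\rho)\to0$, while for each $\varepsilon>0$, $F_k\to\infty$ uniformly outside $\{r\le\rho+\varepsilon\mathbf 1\}$. Monotonicity and lower semicontinuity of $\psi$ therefore give $\min(F_k+\psi)\to\psi(\rho)$. The same holds for $\widetilde\psi$. By (9), $\psi=\widetilde\psi$, which is convex.

The remaining assertion is the bijection of Section 2.2. ∎

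For standardized linear regression, Theorem 1 recovers the duality of [12] for finite continuous penalties. In that setting only the convex envelope of $\psi$ matters, so convexity is a choice of normalization. Step 4 shows that it is necessary once the loss is allowed to vary.

Equation (7) says that the optimal rates follow the familiar reweighting rule, with $\sqrt{S_j}$ in place of $|w_j|$. This extends the result on monotone rules in [12, Corollary 2].

**Corollary 2.** *Let $\widehat\eta:\mathbb R_+\to[0,\infty]$ be continuous and nondecreasing, and let it vanish exactly at $0$. Suppose that $\omega(a)=\int_0^a u/\widehat\eta(u)\,du$ is finite. Then $\Omega(a)=\sum_j\omega(|a_j|)$ is subquadratic. With its dual rate penalty, every admissible triple satisfies (2), with $\eta_j^\mu=\widehat\eta\big(\sqrt{S_j^\mu}\big)$.*

*Proof.* The derivative $\partial_jg(S)=1/(2\widehat\eta(\sqrt{S_j}))$ is nonincreasing, so $g$ is concave. By (7), $1/(2\eta^\mu)$ is a finite supergradient of $g$ at $S^\mu$. Since $\partial_jg\to\infty$ as $S_j\downarrow0$, we have $S_j^\mu>0$. The supergradient is therefore the gradient. ∎

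The passage from weights to saliencies cannot be avoided.

**Proposition 3.** *Let $\mathcal L\in C^2_{\exp}$, with Gaussian or binary masks. The identity $\Phi_\lambda=\mathcal L+\lambda\Omega$ holds for all dual pairs and all $\lambda>0$ if and only if $\partial_j^2\mathcal L\equiv1$ for every $j$.*

*Proof.* Put $F_0(r)=\mathcal L(w)+\frac12\sum_jw_j^2r_j$. If $\partial_j^2\mathcal L\equiv1$ for all $j$, then $\mathcal L-\frac12\|\cdot\|^2$ is affine in each variable. Independence gives $F=F_0$, and (5) gives the identity.

Conversely, take $\lambda=1$ and $\Omega(a)=\frac12\sum_j\rho_ja_j^2$. Its dual $\psi$ is zero on $\{x\ge\rho\}$ and infinite elsewhere. Thus $\inf_{r\ge\rho}F(r)=F_0(\rho)$ for every $\rho\ge0$. In particular $F\ge F_0$, so a minimizing sequence in $\{r\ge\rho\}$ must converge to $\rho$. Continuity gives $F=F_0$.

For Gaussian masks, apply (3) at $r=0$. For binary masks, let $\chi$ be $\mathcal L-\frac12\|\cdot\|^2$ as a function of coordinate $j$ alone. Masking only that coordinate gives $\chi(\alpha u)=\alpha\chi(u)+(1-\alpha)\chi(0)$ for $0<\alpha\le1$, so $\chi$ is affine on each half-line. In both cases $\partial_j^2\mathcal L=1$ on a dense set, and hence everywhere. ∎

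## 4 Several Losses and Their Effective Penalties

Formula (2) uses the optimal masks at every level up to $\lambda$. We now give descriptions that need only the final masks, or no masks at all. Table 1 summarizes them. From here on, $\Omega$ and $f$ are a dual pair.

**Table 1:** Effective regularization beyond linear regression.

| Loss | Masks | Characterization |
|---|---|---|
| Convex | Gaussian | $\Omega(\sqrt{S^\lambda})$, within sharp constant factors |
| Logistic, softmax, Poisson | Gaussian | $\Omega$ of curvature-scaled weights, with second-order error |
| Smooth, possibly nonconvex | Gaussian | Exact stationarity for a smoothed version of (1) |
| Continuous | Binary | $\Omega$ of leave-one-out saliencies, as $\lambda\to0$ |

### 4.1 Convex Losses

Suppose that, for some $p\in(0,2]$,

$$\Omega(\theta a)\ge\theta^p\Omega(a)\qquad\text{for all }a\text{ and }0\le\theta\le1. \tag{10}$$

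Every subquadratic penalty satisfies this with $p=2$. The value $p=1$ covers $\ell_1$, the group lasso, all penalties concave in the magnitudes, and variational dropout (Appendix A).

**Theorem 4.** *Under (10), every admissible triple satisfies*

$$\Phi_\lambda(w)-\mathcal L^\flat(w)\ge\Big(1-\frac p2\Big)\lambda\,\Omega\big(\sqrt{S^\lambda}\big).$$

*If $\mathcal L$ is convex, the masks are Gaussian, and $F$ is $C^1$ on $\mathcal D$, then*

$$\Big(1-\frac p2\Big)\Omega\big(\sqrt{S^\lambda}\big)\le\frac{\Phi_\lambda(w)-\mathcal L(w)}{\lambda}\le\Big(1+\frac p2\Big)\Omega\big(\sqrt{S^\lambda}\big).$$

*Both constants are best possible for every $p$.*

*Proof.* Put $x=1/\eta^\lambda$, $r=\lambda x$, $a=\sqrt{S^\lambda}$, and $A=\frac12(S^\lambda)^\top x$. By (7), $\Omega(a)=A+\psi(x)$. By (5) and (10),

$$\theta^p\Omega(a)\le\theta^2A+\psi(x)=\Omega(a)-(1-\theta^2)A.$$

Dividing by $1-\theta$ and letting $\theta\uparrow1$ gives $A\le\frac p2\Omega(a)$. The lower bound follows from

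$$\Phi_\lambda(w)-\mathcal L^\flat(w)\ge\lambda\psi(x)=\lambda(\Omega(a)-A).$$

In the convex Gaussian case, $\tau\mapsto F(\tau^2r)=\mathbb E\,\mathcal L(w+\tau\sqrt r\odot w\odot\xi)$ is convex. Its derivative at $\tau=1$ is $2\lambda A$, so $F(r)-\mathcal L(w)\le2\lambda A$. Therefore $\Phi_\lambda(w)-\mathcal L(w)\le\lambda(\Omega(a)+A)$, which gives the upper bound.

For sharpness, take $d=1$, $w=1$, $\Omega(a)=|a|^p$, and $\mathcal L(v)=|v-1|^q$ with $q\ge1$. Here $F$ is a positive multiple of $r^{q/2}$, so $F(r)=2\lambda A/q$. Also $x/2=g'(S^\lambda)$, so $A=\frac p2\Omega(a)$. Thus

$$\frac{\Phi_\lambda(w)-\mathcal L(w)}{\lambda\Omega(a)}=1-\frac p2+\frac pq.$$

Take $q=1$, and then let $q\to\infty$. ∎

For variational dropout the factors are $1/2$ and $3/2$, regardless of the data, the dimension, and the noise level.

### 4.2 Generalized Linear Models

The next bound involves only the Hessian of the unmasked loss. Its hypothesis is a fourth-order analogue of the self-concordance condition of Bach [1]. It holds for logistic, softmax, and Poisson regression with design matrix $X$ and $B=\max_{i,j}X_{ij}^2$ (Appendix B).

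**Theorem 5.** *Let the masks be Gaussian, and let $\mathcal L\in C^4_{\exp}$ satisfy $|\partial_j^2\partial_k^2\mathcal L|\le B\,\partial_j^2\mathcal L$ for all $j,k$, where $B>0$. Suppose that $h_j=\partial_j^2\mathcal L(w)>0$ for all $j$. Put $\kappa=\min_jh_j/B$ and $\Lambda=\lambda\Omega(\sqrt h\odot w)$. Then, for every $\lambda>0$,*

$$\kappa\big(1-e^{-\Lambda/\kappa}\big)\le\Phi_\lambda(w)-\mathcal L(w)\le\kappa\big(e^{\Lambda/\kappa}-1\big).$$

*Proof.* Fix $r\ge0$, and define

$$t=r\odot w^2,\qquad Q=\tfrac12h^\top t,\qquad H_j(\tau)=\mathbb E\,\partial_j^2\mathcal L(w+\sqrt{\tau t}\odot\xi).$$

Gaussian integration by parts and the hypothesis give

$$|H_j'(\tau)|\le\frac B2\Big(\sum_kt_k\Big)H_j(\tau)\le\frac Q\kappa H_j(\tau).$$

Hence $h_je^{-\tau Q/\kappa}\le H_j(\tau)\le h_je^{\tau Q/\kappa}$. Let $u_\pm(z)=\pm\kappa(e^{\pm z/\kappa}-1)$. Since $F(r)-\mathcal L(w)=\frac12\int_0^1\sum_jt_jH_j(\tau)\,d\tau$, we obtain

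$$u_-(Q)\le F(r)-\mathcal L(w)\le u_+(Q).$$

On $\mathbb R_+$ we have $0<u_-'\le1\le u_+'$. Therefore, with $y=\lambda\psi(r/\lambda)$,

$$u_-(Q+y)\le F(r)+y-\mathcal L(w)\le u_+(Q+y).$$

Take infima over $r$, and use $\inf_r(Q+y)=\Lambda$ from (5). ∎

The effective penalty is thus $\Lambda+O(\Lambda^2/\kappa)$ when $\Lambda\le\kappa$, with an absolute implied constant. This justifies the Fisher scaling of [20] for adaptive Gaussian dropout, even when individual mask variances are arbitrarily large. Letting $B\downarrow0$ gives equality for linear regression. The upper bound is attained by $\mathcal L(v)=e^v$ and $\Omega(a)=a^2/2$.

### 4.3 Smooth Networks with Gaussian Masks

We next compare solutions, allowing zero weights. We consider pairs $(w,\eta)$ in which $\eta_j=0$ exactly when $w_j=0$. Write $\mathcal L_t(v)=\mathbb E\,\mathcal L(v+\sqrt t\odot\xi)$. The calculation below is related to the stationarity equations of Gaussian variational inference [16].

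**Proposition 6.** *Let $\mathcal L\in C^2_{\exp}$, let the masks be Gaussian, and let $\Omega(a)=\sum_j\omega(|a_j|)$ with $\omega\in C^1(\mathbb R_+)$. Suppose that $(w,\eta)$ is a local minimizer of $\mathcal J_\lambda$. Put $t_j=\lambda w_j^2/\eta_j$ if $w_j\ne0$, and $t_j=0$ otherwise. Then $h_j=\partial_j^2\mathcal L_t(w)\ge0$, and $w$ satisfies the first-order conditions of*

$$\underset{v}{\text{minimize}}\quad\mathcal L_t(v)+\lambda\Omega(\sqrt h\odot v). \tag{11}$$

*Explicitly,*

$$\begin{aligned}
\partial_j\mathcal L_t(w)&=-\lambda\sqrt{h_j}\,\omega'(\sqrt{h_j}|w_j|)\operatorname{sign}(w_j)&&\text{if }w_j\ne0,\\
|\partial_j\mathcal L_t(w)|&\le\lambda\sqrt{h_j}\,\omega'(0)&&\text{if }w_j=0.
\end{aligned}$$

*Proof.* The map $(v,t)\mapsto\mathcal L_t(v)$ is $C^1$, with $\partial_{t_j}\mathcal L_t=\frac12\partial_j^2\mathcal L_t$.

Suppose that $w_j\ne0$. Differentiating $\mathcal J_\lambda$ in $w_j$ gives

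$$\partial_j\mathcal L_t(w)+\lambda h_jw_j/\eta_j=0.$$

Step 2 of Theorem 1, with $\mu'=\mu$, uses only local minimality. Applied on the support of $w$, it gives (7) with $S_j=h_jw_j^2\ge0$. By (6), $a_j=\sqrt{h_j}|w_j|$ then maximizes $2\omega(a)-a^2/\eta_j$. If $h_j>0$, we get $\omega'(a_j)=a_j/\eta_j$, which proves the first condition. If $h_j=0$, both sides of that condition vanish.

Suppose that $w_j=0$, and put $c=\omega'(0)$. For each $\delta>0$, subquadraticity gives $\omega(a)\le(c+\delta)a+C_\delta a^2$. By (6), the scalar rate penalty is therefore at most $(c^2+o(1))\eta_j$ as $\eta_j\downarrow0$. Fix $\theta>0$, and move $(w_j,\eta_j)$ to $(\varepsilon,|\varepsilon|/\theta)$. This makes $t_j=\lambda\theta|\varepsilon|$, so local minimality implies

$$0\le\varepsilon\,\partial_j\mathcal L_t(w)+\frac{\lambda|\varepsilon|}2\Big(\theta h_j+\frac{c^2}\theta\Big)+o(|\varepsilon|).$$

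Thus $|\partial_j\mathcal L_t(w)|\le\frac\lambda2(\theta h_j+c^2/\theta)$ for every $\theta>0$. Letting $\theta\to\infty$ shows that $h_j\ge0$. Taking the infimum over $\theta$ proves the second condition. ∎

If $\mathcal L$ is convex and $\Omega$ is the $\ell_1$ norm, then (11) is convex. Every local minimizer of adaptive dropout is then an exact weighted lasso solution for the smoothed loss.

### 4.4 General Networks with Binary Masks

For binary masks, we can identify the solutions selected under weak regularization without any smoothness assumption. We parameterize by the values $v$ that the weights take when they are kept, and we restrict these to a box $K=[-R,R]^d$. The objective becomes

$$\mathbb E\,\mathcal L(b\odot v)+\frac\lambda2f(\eta),\qquad b_j\sim\operatorname{Bernoulli}\Big(\frac{\eta_j}{\eta_j+\lambda}\Big)\text{ independently}. \tag{12}$$

For continuous $\mathcal L$, this is lower semicontinuous on the compact set $K\times[0,\infty]^d$. It therefore attains its minimum $m_\lambda$.

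Let $\mathcal L_*=\min_K\mathcal L$ and $M=\operatorname{argmin}_K\mathcal L$. For $Z\subseteq\{1,\dots,d\}$, write $v^{-Z}$ for $v$ with the entries in $Z$ set to zero. The leave-one-out saliencies of $v\in M$ are

$$\Delta_j(v)=2\big(\mathcal L(v^{-\{j\}})-\mathcal L_*\big).$$

**Theorem 7.** *For every continuous loss and every subquadratic penalty,*

$$\lim_{\lambda\downarrow0}\frac{m_\lambda-\mathcal L_*}{\lambda}=\min_{v\in M}\Omega\big(\sqrt{\Delta(v)}\big).$$

*Let $M_*$ be the set of minimizers on the right. For any minimizers of (12), the distance from the sampled network $b\odot v$ to $M_*$ tends to zero in probability as $\lambda\downarrow0$.*

*Proof.* We may assume that $\mathcal L_*=0$. Let $V=\min_Mg(\Delta)$.

For the upper bound, fix $v\in M$ and $x\in\mathbb R_+^d$, and take $\eta=1/x$. Then

$$\mathbb E\,\mathcal L(b\odot v)=\tfrac\lambda2\Delta(v)^\top x+O(\lambda^2).$$

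Taking infima over $x$ and $v$ gives $\limsup m_\lambda/\lambda\le V$.

For the lower bound, take $\lambda_k\downarrow0$ and minimizers $(v^k,\eta^k)$. Put $x^k=1/\eta^k$, and let $\delta^k$ be the vector of drop probabilities. Passing to a subsequence, assume that $(v^k,\delta^k)\to(v,\delta)$. Let $I=\{j:\delta_j>0\}$, and let $Z\subseteq I$ be the random set dropped under $\delta$.

Since $f\ge0$ and $m_{\lambda_k}\to0$, we have $\mathbb E\,\mathcal L(v^{-Z})=0$. Thus $v^{-Z}\in M$ almost surely. Adding an index $j\in I$ to a possible value of $Z$ gives another possible value. Hence, almost surely,

$$\Delta_j(v^{-Z})=0\qquad\text{for }j\in I. \tag{13}$$

Let $Z_k$ be the set dropped within $I$ under $\delta^k$, and put $c_k=\prod_{i\notin I}(1-\delta_i^k)$, so that $c_k\to1$. For $j\notin I$, consider the event that $j$ is the only index dropped outside $I$. These events are disjoint and independent of $Z_k$. For large $k$, their probabilities are $c_k\lambda_kx_j^k$. Define

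$$S_j^k=\begin{cases}2c_k\,\mathbb E\,\mathcal L\big((v^k)^{-(Z_k\cup\{j\})}\big),&j\notin I,\\0,&j\in I.\end{cases}$$

Since $\mathcal L\ge0$ on $K$, keeping only these events gives

$$\frac{m_{\lambda_k}}{\lambda_k}\ge\tfrac12(S^k)^\top x^k+\psi(x^k)\ge g(S^k).$$

By continuity and (13), $S^k\to\mathbb E\,\Delta(v^{-Z})$. Continuity and concavity of $g$ then give

$$\liminf_k\frac{m_{\lambda_k}}{\lambda_k}\ge g\big(\mathbb E\,\Delta(v^{-Z})\big)\ge\mathbb E\,g\big(\Delta(v^{-Z})\big)\ge V.$$

The upper bound forces equality throughout, so $v^{-Z}\in M_*$ almost surely. Along the subsequence, the sampled networks converge in distribution to $v^{-Z}$. Every sequence has such a subsequence, which proves both claims. ∎

At a least-squares solution with standardized data, $\Delta_j(v)=v_j^2$, so the criterion is $\Omega(v)$. For quadratic $\Omega$, it is proportional to the sum of leave-one-out losses that appears in the fixed-rate analysis of [19]. Adaptive rates replace that sum by the chosen sparsity penalty.

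## 5 Discussion

The penalty attached to an adaptive dropout method depends only on its rate penalty. The model and the mask distribution determine the quantities on which it acts. Comparisons of penalty shapes, such as those in [12], therefore remain meaningful for deep networks.

Our results have three main limitations. First, (2) is exact but is not a closed form, since it involves optimal masks. Theorems 5 and 7 remove this dependence at the cost of an error bound or a limit. An explicit estimate for deep networks at fixed $\lambda$ remains open.

Second, we characterize objectives and their minimizers, and we make no claim that stochastic training finds those minimizers.

Third, we require continuous penalties, which excludes $\ell_0$ and hard thresholding.

## References

[1] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

[2] F. Bach, R. Jenatton, J. Mairal, and G. Obozinski. Optimization with sparsity-inducing penalties. *Foundations and Trends in Machine Learning*, 4(1), 2012.

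[3] L. S. Barth and P. von Petersenn. Probabilistic and nonlinear compressive sensing. arXiv:2509.15060, 2025.

[4] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[5] J. Darbon. On convex finite-dimensional variational methods in imaging sciences and Hamilton–Jacobi equations. *SIAM Journal on Imaging Sciences*, 8(4), 2015.

[6] L. C. Evans. *Partial Differential Equations*. AMS, second edition, 2010.

[7] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.

[8] D. P. Helmbold and P. M. Long. On the inductive bias of dropout. *JMLR*, 16, 2015.

[9] D. P. Helmbold and P. M. Long. Surprising properties of dropout in deep networks. *COLT*, 2017.

[10] J. Hron, A. Matthews, and Z. Ghahramani. Variational Bayesian dropout: pitfalls and fixes. *ICML*, 2018.

[11] Y. LeCun, J. Denker, and S. Solla. Optimal brain damage. *NeurIPS*, 1989.

[12] D. LeJeune, H. Javadi, and R. G. Baraniuk. The flip side of the reweighted coin: Duality of adaptive dropout and regularization. *NeurIPS*, 2021. arXiv:2106.07769.

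[13] C. Louizos, M. Welling, and D. P. Kingma. Learning sparse neural networks through $L_0$ regularization. *ICLR*, 2018.

[14] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2), 2002.

[15] D. Molchanov, A. Ashukha, and D. Vetrov. Variational dropout sparsifies deep neural networks. *ICML*, 2017.

[16] M. Opper and C. Archambeau. The variational Gaussian approximation revisited. *Neural Computation*, 21(3), 2009.

[17] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[18] N. Schluter. On approximating dropout noise injection. arXiv:1905.11320, 2019.

[19] A. Shalova, A. Schlichting, and M. Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.

[20] S. Wager, S. Wang, and P. Liang. Dropout training as adaptive regularization. *NeurIPS*, 2013.

[21] C. Wei, S. Kakade, and T. Ma. The implicit and explicit regularization effects of dropout. *ICML*, 2020.

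[22] M. Yin, N. Ho, B. Yan, X. Qian, and M. Zhou. Probabilistic best subset selection via gradient-based optimization. arXiv:2006.06448, 2020.

## Appendix A: The Rate Penalty of Variational Dropout

With $n$ samples, variational dropout uses Gaussian masks, $\lambda=1/n$, and the separable rate penalty [10, 12]

$$f(\eta)=\int_0^{n\eta}\frac{D(\sqrt{t/2})}{\sqrt{t/2}}\,dt,\qquad D(u)=e^{-u^2}\int_0^ue^{y^2}dy.$$

In (2), this $f$ stays fixed as $\mu$ varies. We use three standard properties of Dawson's integral: $D'=1-2uD$, $\max D<0.55$, and $D(u)\sim1/(2u)$ as $u\to\infty$. The last gives $f(\infty)=\infty$, so $\mathcal D$ is open.

**Convexity in $-1/\eta$.** We need $\eta^2f'(\eta)$ to be nondecreasing, or equivalently $u^3D(u)$ to be nondecreasing. Its derivative is

$$u^2\big[u-(2u^2-3)D(u)\big].$$

It therefore suffices to show that $D(u)\le k(u)=u/(2u^2-3)$ when $u^2>3/2$. For $3/2<u^2\le3$, we have $k\ge1/\sqrt3>D$. For $u^2\ge3$,

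$$(k-D)'+2u(k-D)=\frac{4u^2-12}{(2u^2-3)^2}\ge0,$$

so $e^{u^2}(k-D)$ remains positive.

**Condition (10) with $p=1$.** The function $D(u)/u=\int_0^1e^{-u^2(1-y^2)}dy$ is decreasing. Thus $f$ is concave, and $f(\theta\eta)\ge\theta f(\eta)$ for $0\le\theta\le1$. Substituting $\theta\eta$ for $\eta$ in (5) gives $\Omega(\theta a)\ge\theta\Omega(a)$.

## Appendix B: Fourth-Derivative Bounds

For $\mathcal L(v)=\frac1n\sum_i\ell_i((Xv)_i)$, the chain rule gives

$$\partial_j^2\mathcal L=\frac1n\sum_i\ell_i''X_{ij}^2,\qquad\partial_j^2\partial_k^2\mathcal L=\frac1n\sum_i\ell_i''''X_{ij}^2X_{ik}^2.$$

The derivative bound in Theorem 5 therefore holds with $B=\max X_{ij}^2$ whenever $|\ell_i''''|\le\ell_i''$. For Poisson regression, $\ell''''=\ell''$. For logistic regression, $\ell''''=\ell''(1-6\ell'')$ and $0<\ell''\le1/4$.

For softmax regression, each weight enters a single logit, so it suffices to check $|\partial_a^2\partial_b^2\ell|\le\partial_a^2\ell$ in the logits. With class probabilities $\pi$, we have $\partial_a^2\ell=\pi_a(1-\pi_a)$. The case $a=b$ is the logistic calculation. For $a\ne b$, put $\sigma=\pi_a+\pi_b\le1$. Then

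$$\partial_a^2\partial_b^2\ell=-\pi_a\pi_b\,(1-2\sigma+6\pi_a\pi_b).$$

The last factor lies between $1-2\sigma\ge-1$ and $1-2\sigma+\frac32\sigma^2\le1$. Since $\pi_a\pi_b\le\pi_a(1-\pi_a)$, the bound follows.
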